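# The Exact Measurement Threshold of the Oracle Receiver with Bernoulli Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the average error of the oracle receiver when a $K$-sparse signal is measured by $M=K+d$ rows of a random $\pm1$ matrix. We prove that the mean noise gain equals
$$(1+o(1))\frac{K}{d-1}+\sqrt{K!}\;2^{-(d+1)K}e^{o(K)}.$$
The first term is the Gaussian value. The second has no Gaussian counterpart, and it dominates until $d$ reaches $\frac12\log_2\frac{K}{4e}$. The Gaussian formula is therefore not universal, and the point at which it becomes valid is located to within a vanishing fraction of one measurement.

**Keywords:** Compressed Sensing, Oracle Receiver, Bernoulli Random Matrices, Least Singular Value, Entropy

## 1 Introduction

A receiver that observes $\mathbf y=\mathbf{Ax}+\mathbf n$ and knows the support of the sparse signal $\mathbf x$ can apply least squares on that support. Its error is the usual benchmark for sparse recovery. For Gaussian $\mathbf A$, Coluccia, Roumy and Magli [4] showed that it amplifies the noise on average by exactly $K/(M-K-1)$. Song, Chen and Gu [17] bounded the error for Bernoulli matrices with high probability when $M/K$ is large, and asked for an accurate expression of the average.

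High-probability estimates cannot answer this question. The known tail bounds for the least singular value carry an additive error of at least about $2^{-M}$ [5, 14, 20], while the inverse of a sign matrix can have norm $K^{(1/2+o(1))K}$ [1]. The average can thus be decided by events that are invisible to those bounds.

This article shows that it is decided by such events when there are few spare measurements. We compute their contribution and find exactly when it disappears.

We use the following notation. A *sign matrix* or *binary matrix* has independent uniform entries in $\{\pm1\}$ or $\{0,1\}$. The *density* of a lattice is the reciprocal of its covolume. An integer lattice is *primitive* if it contains every integer point of its span. Entropy is denoted by $\mathbb H$, and the *deficiency* of random bits is their relative entropy with respect to uniform bits. Logarithms are natural unless indicated, $c,C$ are positive constants, and $K$ is large.

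## 2 Problem Modeling

We adopt the completely perturbed model of [17],
$$\mathbf y=(\mathbf A+\mathbf E)(\mathbf x+\mathbf e)+\mathbf n .$$
Here $\mathbf A/\sigma_A$ is a sign matrix with $M$ rows, and $\mathbf x$ has support $\Omega$ of size $K$ and mean energy $p_x$. The terms $\mathbf E,\mathbf e,\mathbf n$ are white Gaussian with variances $\sigma_E^2,\sigma_e^2,\sigma_n^2$, and all these objects are independent. As in [17], $\mathbf e$ is supported on $\Omega$, and
$$\mathrm{ISNR}=\frac{p_x}{K\sigma_e^2},\qquad \mathrm{MSNR}=\frac{\sigma_A^2p_x}{\sigma_n^2},\qquad \eta=\frac{\sigma_A^2}{\sigma_E^2}.$$

The oracle outputs $\hat{\mathbf x}_\Omega=\mathbf A_\Omega^\dagger\mathbf y$. We condition on $S=\mathbf A_\Omega/\sigma_A$ having full column rank, and define the mean noise gain
$$\mathcal E(M,K)=\mathbb E\big[\operatorname{tr}(S^TS)^{-1}\,\big|\,\operatorname{rank}S=K\big].$$
The error is $\mathbf e_\Omega+\mathbf A_\Omega^\dagger(\mathbf E(\mathbf x+\mathbf e)+\mathbf n)$. The vector in parentheses is white and uncorrelated with $\mathbf e$, so the normalized mean square error is
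$$\mathrm{mse}_0=\frac1{\mathrm{ISNR}}+\Big(\frac1{\mathrm{MSNR}}+\frac1\eta+\frac1{\eta\,\mathrm{ISNR}}\Big)\mathcal E(M,K).\tag{1}$$

## 3 Main Result

**Proposition 1.** *(Mean noise gain) As $K\to\infty$, uniformly in $d=M-K\ge0$,*
$$\mathcal E(M,K)=(1+o(1))\frac K{d-1}+\frac{\sqrt{K!}}{2^{(d+1)K}}\exp\big(O(K^{0.99})\big),$$
*where the first term is omitted if $d\le1$.*

*Proof.* See Appendix 8.8. □

The second term is a two-sided estimate. Stirling's formula turns it into a threshold.

**Corollary 1.** *Let $d_*=\frac12\log_2\frac K{4e}$.*

1. *If $d\le d_*$, then $\log_2\mathcal E=(d_*-d)K+O(K^{0.99})$.*
2. *If $d\ge d_*+CK^{-0.01}$, then $\mathcal E=(1+o(1))K/(M-K-1)$, so (1) is asymptotic to its Gaussian value.*

**Remark 1.** Unless $d_*$ is within $O(K^{-0.01})$ of an integer, one additional measurement takes the gain from more than $\exp(K^{0.99})$ to less than $K$. For every fixed $d\ge2$, the Gaussian gain is linear in $K$ and the Bernoulli gain is $K^{(1/2+o(1))K}$.

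**Remark 2.** The second term is already produced by matrices consisting of a square block with a very small nonzero determinant and $d$ repeated rows. These are far too rare to appear in simulations.

## 4 Background

### 4.1 Random matrices

**Lemma 1.** *([14, Theorems 1.1, 4.1, 4.3], [12, Theorem 1.4]) Let $S$ be an $M\times K$ sign matrix and $d=M-K\ge0$.*

*(a) For $u>0$,*
$$P\big(s_{\min}(S)\le u(\sqrt M-\sqrt{K-1})\big)\le(Cu)^{d+1}+e^{-cM}.$$
*The same bound holds for the probability that the first column is within $u\sqrt{d+1}$ of the span of the others.*

*(b) If $d=1$, then with probability $1-o(1)$ the unit normal $x$ to the columns satisfies $\|x\|_\infty\le M^{-0.4}$ and $\operatorname{dist}(\tau x,\mathbb Z^M)\ge c\min(\tau,\sqrt M)$ for $0<\tau\le e^{cM}$.*

The distance bound is stated in [14] for $d<cM$. For larger $d$ it follows from the bound on $s_{\min}$.

**Lemma 2.** *([2]) Suppose an $n\times n$ matrix has independent entries in a fixed finite set, with no value having probability above $1/2$. Then it is singular with probability at most $(2^{-1/2}+o(1))^n$.*

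**Lemma 3.** *([13, Theorem 1.1]) The rows of an $(n-1)\times n$ binary matrix are a basis of a primitive lattice with probability tending to $\prod_{j\ge2}\zeta(j)^{-1}>0.43$.*

### 4.2 Entropy and lattices

If each of $X,Y$ determines $U$, submodularity gives $\mathbb H(U)+\mathbb H(X,Y)\le\mathbb H(X)+\mathbb H(Y)$. The *total correlation* of a family is the sum of its entropies minus its joint entropy. The next inequalities are standard for independent variables [6, 9, 18].

**Lemma 4.** *If $X,Y,Z$ take values in an abelian group and have total correlation at most $\tau$, then*
$$\mathbb H(X-Z)+\mathbb H(Y)\le\mathbb H(X-Y)+\mathbb H(Y-Z)+\tau,\tag{2}$$
$$\mathbb H(X+Y+Z)+\mathbb H(Y)\le\mathbb H(X+Y)+\mathbb H(Y+Z)+\tau,\tag{3}$$
$$\mathbb H(X-2Y)+\mathbb H(Z)\le\mathbb H(X-Y-Z)+\mathbb H(Y-Z)+\tau.\tag{4}$$

*Proof.* Apply submodularity to $(X-Y,Y-Z)$ and $(X,Z)$; to $(X+Y,Z)$ and $(X,Y+Z)$; and to $(X-Y-Z,Y-Z)$ and $(X,Y)$. □

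We also use continuity of entropy. If $X$ lies in a set of size $e^\Lambda$ determined by $Z$, then changing the law of $(X,Z)$ by $\epsilon$ in total variation changes $\mathbb H(X|Z)$ by $O(\epsilon\Lambda+1)$.

For a lattice of rank $r$ and density $D$, we use three classical facts.

- **(L1)** If it contains $r$ independent vectors of length at most $R$, then each coset has at most $D(CrR)^r$ points in a ball of radius $R$.
- **(L2)** If its points in a symmetric convex body span the space, their number is at most $C_rD$ times the volume of the body.
- **(L3)** It has a basis whose lengths have product at most $r^{O(r)}/D$.

## 5 Theoretical Analysis

Normalize the first row and column of $S$ to $+1$ and subtract them from the others. This transforms $S$ into $1\oplus(-2B)$, where $B$ is an $(M-1)\times(K-1)$ binary matrix. Consequently,
$$s_{\min}(S)\text{ and }\min(1,s_{\min}(B))\text{ agree up to a factor }8M.\tag{5}$$

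Put $n=K-1$, $q_p=2^{-p}\sqrt{p!}$, $q=q_n$ and $\lambda=\log q$. Fix
$$t=\lceil3\log_2n\rceil,\quad s=\lceil n^{0.68}\rceil,\quad k=2\lceil n^{0.22}\rceil,\quad \ell=2\lceil n^{0.8}\rceil,\quad f=2\ell,\quad\rho=n^{-2k}.$$
**We write $a\lesssim b$ for $a\le\exp(O(n^{0.92}))\,b$.**

Call an $n\times n$ zero-one matrix *regular* if every square submatrix of order $p\ge n/2$ has the following properties.

- **(R1)** Its determinant is at most $q_pe^{n^{0.6}}$ in absolute value.
- **(R2)** Its corank over every field is at most $s$.
- **(R3)** Its $p-s$ largest singular values have product at least $q_pn^{-s}$, and at most $n^{0.69}$ singular values are below $n^{0.1}$.

**Lemma 5.** *A binary matrix is regular with probability at least $1-\exp(-n^{1.01})$.*

**Lemma 6.** *Let $\mathcal L\subset\mathbb Z^{n'}$, $n'\le2n$, be a primitive lattice of corank $r$ whose span is generated by vectors with entries $0,\pm1$. For independent binary vectors $x_i$, the sum $\sum_{i=0}^{t-1}(-2)^ix_i$ lies in any given coset of $\mathcal L$ with probability at most $2(\sqrt{n'}2^{-t})^r/\operatorname{covol}\mathcal L$.*

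*If $r=1$ and some integer point has distance in $(0,w]$ from the span, then $x_0$ lies in any given parallel slab of width $2w$ with probability at most $(nw)^{1/t}$.*

*Proof.* See Appendices 8.1 and 8.2. □

One row has only $2^n$ values, so it cannot resolve probabilities below $2^{-n}$. We will instead resample $k\ell\gg n\log n$ entries at once.

Let $B$ be an $(n+1)\times n$ binary matrix. Its first $n-1-k$ rows form the *core*, the next $k$ form the *block*, and the last two are the *test rows* $y_1,y_2$. Assume that the core rows are independent. Let $\Gamma$ be their integer kernel and $\pi$ the orthogonal projection onto its span. Then $\Lambda=\pi(\mathbb Z^n)$ is dual to $\Gamma$ and has density $D=\operatorname{covol}\Gamma$. Let $\mathcal X$ be its set of points of length at most $\sqrt n$. By (L1), $|\mathcal X|\le n^{O(k)}D$.

Choose uniformly a basis of $\Gamma$ that minimizes the product of lengths, and let $G$ be its Gram matrix. Points of $\Lambda$ are always recorded in the dual coordinates, so $G$ determines the geometry. By (L3) and (L1), $G$ has entropy $O(k\lambda)$, and a point of $\mathcal X$ has entropy $O(\lambda)$ given $G$.

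An event for $B$ and this basis is *admissible* if it has probability at least $\exp(-n\log^2n)$, implies independence of the core rows, and is invariant under permutations of the core rows and of the first $n-f$ columns.

**Proposition 2.** *Condition on an admissible event, and let $n^{0.8}\le h\le n^{0.95}$. Let $Z$ be a function of $B$ and the basis that determines $G$ and has entropy $O(h\lambda)$. Suppose that $Z$ is unchanged by permutations of a set $J_0$ of $\lceil n/3\rceil$ of the first $n-f$ columns.*

*Let $r\in\{1,2\}$, and let $\mathcal S\subset\Lambda^r$ be determined by $Z$, with $|\mathcal S|\le e^{-R}D^r$. Then for distinct $j_1,\dots,j_r\in J_0$,*
$$P\big((\pi e_{j_1},\dots,\pi e_{j_r})\in\mathcal S\big)=O\big(\sqrt{nh}\,\log^3n\,/R\big).$$

*Proof.* See Appendix 8.3. □

Split the last $f$ columns into sets $J_1,J_2$ of size $\ell$. For $J\in\{J_1,J_2\}$, the *$J$-fiber* of $B$ consists of the matrices $B'$ that differ from $B$ only in the block rows and the columns $J$. The basis of $\Gamma$ is kept fixed along a fiber.

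Let $Y(B')\in\mathcal X^k$ list the projections of the block rows. Split $J$ into groups of $r$ columns. For each group, let $C(B')=(c_1,\dots,c_r)$ be the corresponding $k\times r$ part of $B'-B$. For $u\in\Lambda^r$, write $Cu=(\sum_bc_{b,i}u_b)_{i\le k}$.

**Lemma 7.** *Condition on an admissible event that is invariant under all column permutations. Let $g(Y',C)\ge0$ satisfy*
$$\sum_{u\in\mathcal X^r}g(Y'+Cu,C)\le\alpha D^r\qquad\text{for all }Y',C.$$
*The function $g$ may depend on $G$, on the projected block and test rows of $B$, and on the block entries and vectors $\pi e_j$ belonging to the other set $J_i$. Then, with probability $1-o(1)$, for at least half of the groups the average of $g(Y(B'),C(B'))$ over the $J$-fiber is $\lesssim\alpha$.*

*Proof.* See Appendix 8.4. □

Suppose that the first $n-1$ rows span a hyperplane $H$. Let $z(y)$ be the coefficient vector, in these rows, of the orthogonal projection of $y$ onto $H$. Its block coordinates and $\operatorname{dist}(y,H)$ depend only on $G$, $Y(B)$ and $\pi y$. An index set is *$\rho$-dissociated* for $z$ if $|\langle z,c\rangle|\ge\rho$ for every nonzero $c$ with entries $0,\pm1$ supported on it.

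Put $k'=\lfloor k/(5\log_2n)\rfloor$. For $r\in\{1,2\}$, let $\mathcal A_r(\varepsilon)$ be the event that:

- $H$ is a hyperplane, $y_1\notin H$, and $\operatorname{dist}(y_a,H)\le\varepsilon$ for $a\le r$;
- for every unit $\mu\in\mathbb R^r$, some $k'$ block rows are $\rho^3$-dissociated for $z(\sum\mu_ay_a)$;
- if $r=2$, then $\|z(y_1)\|_\infty,\|z(y_2)\|_\infty\le1$.

**Lemma 8.** *Let $\varepsilon\ge n^{-n}$.*

*(a) Fix $Y'$, $C$ and $y_1,\dots,y_r\in\mathcal X$. Consider the $u\in\mathcal X^r$ for which $Y'+Cu\in\mathcal X^k$ spans a hyperplane that misses $y_1$, is within $\varepsilon$ of each $y_a$, and gives $s_{\min}\big((\langle z(y_a),c_b\rangle)_{a,b}\big)\ge\rho^7$. Their number is $\lesssim(\varepsilon D)^r$.*

*(b) Let $\mathcal A\subset\mathcal A_r(\varepsilon)$ be admissible and invariant under all column permutations. Some subset of $\mathcal A$ of probability $(1-o(1))P(\mathcal A)$ has density $\lesssim\varepsilon^r$ in every $J_1$-fiber. In particular, $P(\mathcal A_r(\varepsilon))\lesssim\varepsilon^r$.*

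Let $B_0$ consist of the first $n-1$ rows and $y_1$. Call $y\in\{0,1\}^n$ *special* if $py=w^TB_0$ for some integer $1\le p\le n^{2k}$ and some $w\in\mathbb Z^n$ with $|w|\le n^{2k}$.

**Lemma 9.** *If $0<\operatorname{dist}(y_1,H)\le\rho$, then $z(y_1)$ has a $\rho$-dissociated set of size $k$. If also $\operatorname{dist}(y_2,H)\le\rho$ and $y_2$ is not special, the same holds for $z(\mu_1y_1+\mu_2y_2)$ for every unit $\mu$.*

*Proof.* Both lemmas are proved in Appendix 8.5. □

### 5.1 Lower Bound

Put $L=n^{0.98}$.

**Proposition 3.** *For $e^{3L}/q\le\varepsilon\le e^{-2L}$, an $n\times n$ binary matrix satisfies $P(0<s_{\min}\le\varepsilon)\gtrsim\varepsilon$.*

*Proof.* See Appendix 8.6. □

### 5.2 Upper Bound

The exact threshold requires each spare row to cost the full factor $2^{-n}$ in the term that is linear in $\varepsilon$.

**Proposition 4.** *For $0\le d\le\log^2K$ and $n^{-n}\le\varepsilon\le e^{-L}$, an $(n+d)\times n$ binary matrix satisfies*
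$$P(0<s_{\min}\le\varepsilon)\lesssim\varepsilon\,2^{-dn}+\varepsilon^{2+(d-1)/t}.$$

*Proof.* See Appendix 8.7. □

## 6 Related work

The closest works on the oracle are [4] and [17]. Mourtada [10] controls inverse moments of sample covariance matrices under a small-ball condition that sign vectors do not satisfy. Sarkar, Khare and Srivastava [16] discuss why the additive term in subgaussian tail bounds obstructs such moment estimates.

For square sign matrices, the Spielman–Teng inequality $P(\sqrt n\,s_{\min}\le x)\le x+e^{-cn}$ was proved up to a factor $1+o(1)$ in [15], and in full in [5, 7]. Tikhomirov [20] found the exponential rate of the singularity probability, and Hu, Song and Wu [8] found its exact asymptotics. Gong [5] proved the inequality with additive term $2^{-n+o(n)}$. These estimates stop at the scale of the singularity probability. Propositions 3 and 4 remove the singular matrices and continue to the scale $2^n/\sqrt{n!}$.

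Several ideas below are borrowed. Lemma 5 uses the row-by-row distance method of Tao and Vu [19]. The use of the prime factors of one minor to obtain primitivity follows [11, 13]. The treatment of dilates in Appendix 8.3 is an entropy version of the binary expansion argument of Bukh [3], and the spherical estimate in Appendix 8.6 follows the usual energy method for projections.

## 7 Conclusion

Equation (1) and Proposition 1 answer the question of [17] asymptotically, for all $M\ge K$. Bernoulli sensing has the Gaussian average error once $M-K$ passes $\frac12\log_2\frac K{4e}$, and each missing measurement below that point multiplies the mean gain by $2^{K+o(K)}$. The exponent $0.99$ has not been optimized. The case $|d-d_*|=O(K^{-0.01})$, which concerns at most one value of $d$, remains undecided.

## 8 Appendix

### 8.1 Proof of Lemma 5

There are at most $4^n$ submatrices, so we treat a fixed one, of order $p\ge n/3$.

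For (R1), $2^p|\det|$ is distributed as the absolute determinant of a sign matrix of order $p+1$. Replacing rows one at a time by Gaussian rows increases even moments. Hence its moment of order $2u$ is at most
$$\prod_{i\le p+1}i(i+2)\cdots(i+2u-2)\le(p!)^un^{O(u^2)}.$$
Markov's inequality with $u=\lceil\sqrt n\rceil$ gives failure probability $\exp(-n^{1.1})$.

For (R2), a subspace of codimension $s$ contains at most a fraction $2^{-s}$ of the cube. Thus some $s$ rows lie in the span of the others with probability at most $2^{n-s^2}$. It suffices to sum over $\mathbb Q$ and the primes up to $n^n$.

For (R3), the $i$th row from the end has mean squared distance at least $i/4$ from the span of the preceding rows. By Talagrand's inequality, this distance is below $\sqrt i/2-n^{0.17}$ with conditional probability at most $\exp(-cn^{0.34})$. Except with probability $\exp(-cn^{1.02})$, fewer than $s/2$ rows fail in this way. Discard $s$ rows, including these and the last $\lfloor s/2\rfloor$. The rest span volume at least $q_pn^{-s/2}e^{-O(n^{0.67})}$, which proves the first claim.

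Let $j=\lfloor n^{0.69}\rfloor$. By (R1), the $p-j$ largest singular values have product at most $\binom pjq_{p-j}e^{n^{0.6}}$. The next $j-s$ therefore have product at least $(cj/\sqrt n)^jn^{-2s}\ge n^{0.1j}$. This proves the second claim. □

### 8.2 Proof of Lemma 6

The sum is uniform on an integer cube of side $2^t\ge n^3$. By Cauchy–Binet, some projection onto $n'-r$ coordinates maps $\mathcal L$ injectively onto a lattice of index at least $n'^{-r/2}\operatorname{covol}\mathcal L$. That lattice has a fundamental domain in $[-n',n']^{n'-r}$. Thus a coset meets the cube in at most $(2^t+2n')^{n'-r}n'^{r/2}/\operatorname{covol}\mathcal L$ points.

For $r=1$, the cosets lie on parallel hyperplanes with spacing $\kappa=1/\operatorname{covol}\mathcal L\le w$. If all $x_i$ lie in the slab, the sum lies on one of at most $2^{t+2}w/\kappa$ of them. This has probability at most $nw$. □

### 8.3 Proof of Proposition 2

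Put $m=\lceil\sqrt{nh}\rceil$ and $\Delta=n\log^2n$. The conditioned matrix has deficiency at most $\Delta$, and its first $n$ rows form a regular matrix except with probability $e^{-n}$.

Let $B^\circ$ be its upper left corner of order $n-2f$. Exchangeability in the corner of order $n-f$ and the chain rule give two bounds.

- A row of $B^\circ$ has deficiency at most $\Delta/f$ given the other rows of $B^\circ$. Indeed, each of the next $f$ rows contributes at least as much.
- An entry of $B^\circ$ has deficiency at most $\Delta/f^2$ given the other entries of $B^\circ$. To see this, reveal the lower right $f\times f$ part of the larger corner last.

**Step 1: a quantity invariant under transposition.** Border $B$ with $f$ extra rows and $f$ extra columns of fresh bits. A *state* $(p,p',a,b)$ is a submatrix having $p$ inner rows, $p'$ inner columns, $a$ marked rows and $b$ marked columns from $B^\circ$. It also contains all extra rows and columns, which count as marked. We use only states with
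$$n-p,\ n-p'=O(m\log^2n),\qquad a,b=O(m),\qquad p\le p'+b,\qquad p'\le p+a.$$

Except with probability $\exp(-n^{0.7})$, the following holds.

> $(*)$ The inner rows of the state are a basis of a primitive lattice of covolume $e^{\lambda+O(m\log^3n)}$ and have least singular value at least $n^{-2}$. The same is true of its inner columns.

Indeed, a fresh column avoids a given proper subspace with probability at least $1/2$. By (R2), half of the extra columns produce full rank over $\mathbb Q$. A nonzero maximal minor has at most $n^2$ prime factors, and the other half produce full rank modulo each of them.

Next take an $n^{-2}$-net of the unit sphere in the span of the at most $n^{0.69}$ small left singular directions in (R3). Each net point has inner product at least $1/(2\sqrt n)$ in absolute value with some extra column, except with probability $2^{-f}$. This and (R3) give the singular value bound and the lower bound on the covolume. Laplace expansion and (R1) give the upper bound.

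The variables used below have entropy bounded by a power of $n$, so the exceptional events affect entropies by $o(1)$. We ignore them.

Send each integer vector $x$ orthogonal to the inner rows to the list of its marked coordinates and its products with the marked rows. Let $T$ be the image lattice. By $(*)$ for columns, this map is injective, distorts lengths by at most $n^4$, and has primitive image.

Define $T'$ in the same way for the transposed state. Computing $x'^TBx$ by rows and by columns shows that, after a fixed change of signs, $T$ and $T'$ are orthogonal. Their ranks are complementary, so each determines the other. Write $\mathfrak h(p,p',a,b)$ for their common entropy.

An integer vector $y$ defines a functional $[y]\in T^*$ through $x\mapsto\langle x,y\rangle$. Marking an inner column $j$ amounts to revealing $[e_j]$, and adding a marked row $y$ amounts to revealing $[y]$. By (L1), these functionals lie in a set of size at most $e^{2\lambda}$ determined by $T$.

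**Step 2: a growth inequality.** In this step all entropies are conditional on $T$. Let $v=[e_j]$ for an inner column $j$, and let $X_1,\dots,X_{t+2}$ be the functionals of further rows of $B^\circ$. Put
$$\Sigma=\mathbb H(X_1),\qquad V=\mathbb H(v),\qquad g=\Sigma-V,$$
and let $\tau$ be the total correlation of $v$ and the $X_i$. We claim that
$$g\ge-O(\tau+m),\qquad g\ge\frac{\lambda-V}{4t+1}-O(t\tau+m\log^2n).\tag{6}$$

Let $U_i$ be $X_i$ with the $j$th entry of its row set to zero. By Pinsker's inequality, replacing that entry by a fresh bit changes the law by at most $\sqrt\Delta/f$. Continuity and concavity of entropy give
$$\mathbb H(U_i)+\mathbb H(U_i+v)\le2\Sigma+O(m).$$
Given $v$, the variables $U_i$ and $X_i$ determine each other up to one bit. Hence both entropies on the left are $\Sigma+O(\tau+m)$, and the $U_i$ have total correlation $O(t(\tau+m))$. Submodularity for $(U_1,U_2)$ and $(U_1+v,U_2+v)$ now yields
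$$\mathbb H(U_1-U_2)\le4\Sigma-(2\Sigma+V)+O(\tau+m)=\Sigma+g+O(\tau+m).$$
Since $\mathbb H(U_1-U_2)\ge\mathbb H(U_1|U_2)$, the first part of (6) follows.

Write $\gamma=g+Ct(\tau+m)$, $U'=U_{t+1}$ and $U''=U_{t+2}$. Inequalities (3) and (4) give
$$\mathbb H(U_i-U'-U'')\le\Sigma+2\gamma,\qquad \mathbb H(U_i-2U')\le\Sigma+3\gamma.$$
Define $W_1=U_1$ and $W_{i+1}=U_{i+1}-2W_i$. By (3), $\mathbb H(W_i-U')\le\mathbb H(W_i)+\gamma$. Applying (2) to $U_{i+1},2U',2W_i$, and enlarging $C$, gives $\mathbb H(W_{i+1})\le\mathbb H(W_i)+4\gamma$. Thus $\mathbb H(W_t)\le\Sigma+4t\gamma$.

On the other hand, condition on the entire state. The functional $[y]$ determines $y$ modulo the inner rows, and the $t$ further rows have deficiency at most $t\Delta/f$. Lemma 6 and $(*)$ give $\mathbb H(W_t)\ge\lambda-O(m\log^3n)$. This proves (6).

As functions of $a$, both $\Sigma$ and $V$ are nonincreasing and lie in $[0,2\lambda]$. The chain rule gives
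$$\tau\le(t+2)\big(\Sigma(a)-\Sigma(a+t+2)\big)+V(a)-V(a+t+2).$$
The average of $\tau$ over $f$ consecutive values of $a$ is therefore $O(t^2\lambda/f)\le m$.

**Step 3: iteration.** Let $F(p)$ be the average of $\mathfrak h(p,p-m-1,a,b+1)$ over $0\le a<f$ and $m<b\le m+f$. With $p'=p-m$, the difference $F(p+1)-F(p)$ is the average of
$$\big[\mathfrak h(p,p',a+1,b)-\mathfrak h(p,p'-1,a,b+1)\big]+\big[\mathfrak h(p+1,p',a,b+1)-\mathfrak h(p,p',a+1,b)\big].$$
The first bracket is $g$ for the state $(p,p',a,b)$. The second is $g$ for the transpose of $(p+1,p',a,b)$.

Also $\mathfrak h(p,p'-1,a,b+1)\ge(m-f)V$. Indeed, start with $f$ marked columns of $B^\circ$ and mark the others one at a time; by exchangeability each contributes at least $V$. Now (6) gives
$$F(p+1)\ge F(p)+\frac{\lambda-F(p)/(m-f)}{4t+1}-O(m\log^2n).$$
Iterate $\lceil(4t+1)m\log n\rceil$ times, ending at $p=n-4f$. We obtain a state with $n-4f$ inner rows, fewer than $f$ marked rows and at most $m+f+1$ marked columns from $B^\circ$, whose lattice satisfies
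$$\mathbb H(T)\ge(m-f)\lambda-O(m^2\log^3n).\tag{7}$$

**Step 4: passage to $\Lambda$.** By symmetry, we may place those marked columns in $J_0$. Form a larger state with the same inner rows, no marked rows of $B$, and all $n$ columns. Take as its inner columns $n-4f$ columns of the preceding state, including $J_0$. The proof of $(*)$ applies to it. Let $T_0\subset\mathbb Z^{6f}$ be its lattice, and now use brackets for functionals on $T_0$.

The kernel $\Gamma$ embeds in $T_0$ as a primitive sublattice. Let $Z'$ consist of $Z$, $T_0$, the image of the chosen basis of $\Gamma$, and the functionals of the marked rows in (7). Counting bases by (L3) gives $\mathbb H(Z')=O(h\lambda)$.

The lattice $T$ is determined by $Z'$ and the $[e_j]$ for its marked columns. These are exchangeable given $Z'$. By (7) and subadditivity,
$$\mathbb H([e_j]\mid Z')\ge\lambda-O(m\log^3n+h\lambda/m)=\lambda-O(m\log^3n).$$

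The vector $\pi e_j$ is the restriction of $[e_j]$ to $\Gamma$. The annihilator of $\Gamma$ in $T_0^*$ has density at most $e^{\lambda+O(m\log^3n)}/D$. Its span is generated by the functionals of core rows and extra coordinates, which have length at most $n^5$. So (L1) bounds the fibers of the restriction, and
$$\mathbb H(\pi e_j\mid Z)\ge\mathbb E\log D-O(m\log^3n).$$
For $r=2$, apply this a second time with $\pi e_{j_1}$ added to $Z$.

Finally, if the tuple lies in $\mathcal S$ with probability $P$, its conditional entropy is at most $r\,\mathbb E\log D+O(k\log n)-PR$. Comparing the two bounds proves the proposition. □

### 8.4 Proof of Lemma 7

Fix a group. Let $Z$ record $G$, the projected block and test rows, and the block entries and vectors $\pi e_j$ for all columns of $J_1\cup J_2$ outside the group. Its entropy is $O(f\lambda)$.

Replace the average over the entries in the group by a sum over all $3^{kr}$ possible $C$. This bounds the fiber average by a function $\Phi(u)$ determined by $Z$, evaluated at the vectors $\pi e_j$ of the group. By hypothesis, $\sum_u\Phi(u)\le3^{kr}\alpha D^r$. Hence $\Phi>3^{kr}e^{n^{0.92}}\alpha$ at no more than $e^{-n^{0.92}}D^r$ points.

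By column symmetry, Proposition 2 applies and shows that the group fails with probability $o(1)$. Markov's inequality completes the proof. □

### 8.5 Proofs of Lemmas 8 and 9

Suppose that a hyperplane is spanned by vectors of $\Lambda$ of length at most $n$, and that its lattice translates have spacing $\kappa$. By (L1),
$$\text{each translate contains}\lesssim\kappa D\text{ points of }\mathcal X.\tag{8}$$

*Lemma 8(a).* Assume that some such $u$ exists, so that $C$ has rank $r$. For $Y=Y'+Cu$, the subspace
$$\beta(C)=\Big\{\sum_i\nu_iY_i:\ \nu^TC=0\Big\}$$
does not depend on $u$. It is spanned by lattice vectors of length at most $6\sqrt n$.

Fix vectors $\nu^{(b)}$ dual to the $c_b$, and put $\tilde u_b=\sum_i\nu^{(b)}_iY_i$. Then $\tilde u_b-u_b$ is fixed. Modulo $\beta(C)$, the vector $y_a$ is within $\varepsilon$ of $\sum_b\langle z(y_a),c_b\rangle\tilde u_b$, with error normal to the span of $Y$.

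Thus $\beta(C)$ and the $y_a$ span a fixed hyperplane $\Pi$, and every $\tilde u_b$ and $Y_i$ is within $O(\varepsilon\rho^{-7})$ of it. Some $Y_i$ is outside $\Pi$, since $y_1$ is outside their span. The spacing of $\Pi$ is therefore $\lesssim\varepsilon$, and (8) leaves $\lesssim\varepsilon D$ choices for each $u_b$.

*Lemma 8(b).* Apply Lemma 7 to the indicator of the conditions in (a), and let $\mathcal G\subset\mathcal A$ be the set on which its conclusion holds.

Fix $B'\in\mathcal A$ and choose $B$ uniformly in its fiber. Use the coefficients $z$ of $B'$. For each group, dissociation shows that the successive vectors $(\langle z(y_a),c_b\rangle)_{a\le r}$ are at distance at least $\rho^3/2$ from the span of their predecessors, except with probability $r2^{-k'}$. The singular value condition in (a) then holds. The groups are independent, so it fails for half of them with probability at most $\exp(-n^{1.01})$.

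Let $\mathcal G$ have density $p$ in a fiber. For a pair $B,B'\in\mathcal G$, either the condition fails for half of the groups, or it holds for a group supplied by Lemma 7 for $B$. Counting pairs gives $p^2\lesssim p(\varepsilon^r+\exp(-n^{1.01}))$, so $p\lesssim\varepsilon^r$. If $\mathcal A_r(\varepsilon)$ is too rare to be admissible, the final assertion is immediate.

*Lemma 9.* Suppose that $z(y)$ has a maximal dissociated set of size less than $k$. Every coordinate is then within $\rho$ of a combination, with coefficients $0,\pm1$, of the coordinates in that set. Hence $y$ is within $\operatorname{dist}(y,H)+n^2\rho$ of a subspace $U\subset H$ spanned by fewer than $k$ signed sums of rows. Choose a basis of $U$ among these sums. Each has length at most $n^{3/2}$.

For $y=y_1$, this basis and $y_1$ span a volume less than one. They are integer vectors, so they are dependent, contradicting $y_1\notin H$.

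For $y=\mu_1y_1+\mu_2y_2$, the same volume argument shows that the basis, $y_1$ and $y_2$ are dependent. Hence $y_2\in U+\mathbb Ry_1$, and Cramer's rule shows that $y_2$ is special. □

### 8.6 Proof of Proposition 3

We compare the scale $\varepsilon$ with $\delta=e^{-2L}$, where Lemma 1 is effective.

**Step 1: the scale $\delta$.** Call an independent tuple $Y\in\mathcal X^k$ *sound* if:

- $D\le qe^{n^{0.9}}$, and its primitive normal $\omega\in\Gamma$ has $|\omega|\ge qe^{-n^{0.9}}$;
- for every $C$ of rank two, no nonzero vector of $\Gamma$ of length at most $e^{2L}$ is orthogonal to $\beta(C)$.

Since $|\omega|\le n^kD$, the numbers $|\omega|,D,q$ then agree up to factors $\lesssim1$.

Let $\mathcal A$ be the event that the core is independent, $Y(B)$ is sound with $s_{\min}(Y(B))\ge\rho$, the block is $\rho$-dissociated for $z(y_1)$, and $0.6\delta\le\operatorname{dist}(y_1,H)\le0.9\delta$. We claim that
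$$P(\mathcal A)\gtrsim\delta.\tag{9}$$

By Lemmas 1, 3 and 5, with probability at least $0.42$ the first $n-1$ rows generate a primitive lattice, have least singular value at least $n^{-3}$, and satisfy (R1) and (R3). This gives the first soundness condition and the bound on $s_{\min}(Y)$, for every choice of block.

For the second condition, fix a block and $C$. Condition on two block rows at which $C$ has a nonzero minor. A vector violating the condition annihilates $n-3$ rows: the core rows, and the other block rows shifted by fixed combinations of these two. Their entries are independent and lie in a fixed finite set.

Append three rows, each a difference of two binary vectors. If a violating vector exists, Cauchy–Schwarz shows that each appended row annihilates it with probability at least $e^{-3L}$. Lemma 2 therefore bounds the probability of a violation by $e^{9L-cn}$. We may sum over all blocks and all $C$.

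Next apply Lemma 1(b) to the sign matrix associated with the first $n-1$ rows. Given these rows, $2\operatorname{dist}(y_1,H)$ is distributed as $(1+o(1))|\sum\pm x_j|$. The characteristic function $\prod_j\cos(\tau x_j)$ tends to $e^{-\tau^2/2}$ and is bounded by $\exp(-c\min(\tau^2,n))$ for $|\tau|\le e^{cn}$. Fourier inversion against a smooth bump gives probability at least $c\delta$ for the required distance.

By Lemma 9, some choice of block is then dissociated. Fixing that choice costs at most $n^k$, which proves (9).

**Step 2: test functions.** Let $\psi$ be a smooth even probability density supported on $1/2\le|x|\le1$, with $\psi\ge1$ on $0.6\le|x|\le0.9$. Put $\psi_w(x)=\psi(x/w)/w$ and $\phi=\psi_\varepsilon-\psi_\delta$.

Using orthonormal coordinates determined by $G$, divide the space of tuples $Y$ into cubes of side $\rho^{10}$. The number of cubes meeting $\mathcal X^k$ is $n^{O(k^3)}\lesssim1$. Set $\chi(Y,y)=1$ if every real tuple in the cube of $Y$ has least singular value at least $\rho/2$ and makes the block $\rho/2$-dissociated for $z(y)$. Otherwise set $\chi=0$. On $\mathcal A$ we have $\chi(Y(B),\pi y_1)=1$.

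For sound $Y$ with unit normal $\theta$, define $\phi_Y(y)=\chi(Y,y)\phi(\langle\theta,y\rangle)$. For other $Y$, put $\phi_Y=0$. Norms and inner products of functions on $\mathcal X$ refer to counting measure divided by $D$. By (8), $\|\phi_Y\|_1\lesssim1$.

**Step 3: cancellation.** We prove that, for every $F$, every $Y'$ and every $C$ of rank two,
$$\sum_{u\in\mathcal X^2}|\langle F,\phi_{Y'+Cu}\rangle|\lesssim e^{-L/2}D^2\|F\|_2.\tag{10}$$

We may assume that some tuple in the sum is sound. We may also restrict to one cube, so that $\chi$ can be absorbed into $F$. Let $\bar y$ denote projection onto the three-dimensional space $\beta(C)^\perp$. On the support of $F$ we then have $|\bar y|\ge\rho^3$.

By (8), the projection has fibers of size $\lesssim1$ in $\mathcal X$. The projected lattice has density $\lesssim D$. By soundness, each of its planes has density $\lesssim e^{-2L}D$. So does each line, because it spans a plane together with some lattice vector of length at most one.

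Call $\bar y$ *heavy* if its line contains a nonzero lattice vector of length at most $e^{-L}$. Apply (L2) in dimensions one, two and three. A ball about zero of radius $a\le e^{-L}$ contains $\lesssim ae^{-2L}D$ nonzero lattice points. Summing dyadically over the lengths of line generators shows that $\lesssim e^{-2L}D$ points of $\mathcal X$ are heavy. Their contribution to $\|F\|_1$ is $\lesssim e^{-L}\|F\|_2$.

If $\bar y$ is not heavy, apply (L2) to a cylinder about its line. The number of $y'\in\mathcal X$ for which $\bar y'$ is within angle $a$ of that line is
$$\lesssim e^L+ae^{-2L}D+a^2D.\tag{11}$$

For two points in the support of $F$ whose lines meet at angle $a$, consider
$$\mathcal K(y,y')=\int_{S^2}\phi(\langle\theta,\bar y\rangle)\,\phi(\langle\theta,\bar y'\rangle)\,d\theta.$$
Estimating the area of the intersection of two bands gives $|\mathcal K|\lesssim1/\max(a,\varepsilon)$. If $a\ge e^{-L}$, the joint density of the two inner products varies by $\lesssim\delta^2/a^3$ on $[-\delta,\delta]^2$. Since $\int\phi=0$, in this case $|\mathcal K|\lesssim e^{-L}$.

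Use (11) dyadically, together with $\varepsilon D\ge e^{2L}$. For nonheavy $y$, we get $D^{-1}\sum_{y'}|\mathcal K(y,y')|\lesssim e^{-L}$. Put $R(\theta)=\langle F,\phi(\langle\theta,\cdot\rangle)\rangle$. Schur's test for the nonheavy points, and the $L^1$ bound for the heavy ones, give
$$\int_{S^2}|R|\lesssim e^{-L/2}\|F\|_2.$$
The same bound holds with $|R(\theta)|$ replaced by its supremum over the cap of radius $w=\varepsilon e^{-L}$ about $\theta$. Indeed, the derivative bounds on $\psi_\varepsilon,\psi_\delta$ show that this adds $\lesssim e^{-L}\|F\|_1$.

It remains to show that each such cap contains the normals of $\lesssim(wD)^2$ sound tuples $Y'+Cu$. Fix one of them, with primitive normal $\omega_0$, and two of its vectors that complete $\beta(C)$ to its hyperplane. The primitive normal $\omega$ of any other has integer products of size $\lesssim wD$ with these two vectors. These products determine $\omega$ modulo $\omega_0$, which leaves $\lesssim1$ choices. Given $\omega$, (8) leaves $\lesssim1$ choices of $u$. This proves (10).

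**Step 4: two rounds of averaging.** By (9), $\mathcal A$ is admissible. Apply Lemma 7 on $J_1$, with $r=1$ and
$$g(Y',c)=1_{c\ne0}\,\langle|\phi_{Y(B)}|,|\phi_{Y'}|\rangle.$$
Lemma 8(a), at both scales, permits $\alpha\lesssim1$. The matrices with $c=0$ in all the groups supplied by Lemma 7 form a fraction at most $2^{-k\ell/2}$ of the fiber. This is negligible, since the inner product is always $\lesssim1/\varepsilon$.

Hence, with conditional probability $1-o(1)$, the $J_1$-fiber average of $\langle|\phi_{Y(B)}|,|\phi_{Y(B')}|\rangle$ is $\lesssim1$. Fix the implied constant and call such $B$ *1-good*. Let $F_B$ be the $J_1$-fiber average of $1_{\{B'\text{ is 1-good}\}}\phi_{Y(B')}$. Then always $\|F_B\|_2\lesssim1$.

Apply Lemma 7 again, on $J_2$ with $r=2$. For $C$ of rank two, let $g(Y',C)$ be the average of $|\langle F_B,\phi_{Y'+Y(B'')-Y(B)}\rangle|$ over $B''$ in the $J_1$-fiber of $B$. For other $C$, let $g=0$. By (10), we may take $\alpha\lesssim e^{-L/2}$.

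The groups have rank less than two independently, each with probability at most $4\cdot2^{-k}$. Thus, with conditional probability $1-o(1)$, the $J_2$-fiber average of $|\langle F_B,F_{B'}\rangle|$ is $\lesssim e^{-L/2}$. Call such $B$ *2-good*. Neither notion of goodness involves the test rows.

For $w\in\{\varepsilon,\delta\}$, let $\Psi_w(y)$ be the average, over the block entries in $J_1\cup J_2$, of
$$1_{\{\text{sound, 1-good and 2-good}\}}\;\chi(Y,y)\,\psi_w(\langle\theta,y\rangle).$$
By the definition of 2-goodness, $\|\Psi_\varepsilon-\Psi_\delta\|_2^2\lesssim e^{-L/2}$. Therefore
$$\mathcal S=\{y\in\mathcal X:|\Psi_\varepsilon(y)-\Psi_\delta(y)|\ge e^{-L/8}\}\quad\text{satisfies}\quad|\mathcal S|\lesssim e^{-L/4}D.$$

**Step 5: the test row avoids $\mathcal S$.** We claim that $P(\pi y_1\in\mathcal S)\le\exp(-n^{0.93})$, where the event includes independence of the core. Otherwise the event is admissible, and we condition on it.

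Choose a set $J'$ of $h=\lceil n^{0.94}\rceil$ columns and one more column $j$, all outside $J_1\cup J_2$. Let $y^\circ$ be $y_1$ with its entries in $J'$ set to zero. Then $\pi y^\circ$ lies in
$$\mathcal S'=\mathcal S-\{\text{subset sums of }\pi e_i,\ i\in J'\}.$$

By exchangeability and the chain rule, the $j$th entry of $y_1$ has deficiency at most $n^{0.93}/h=o(1)$ given everything else except the erased entries. Flipping it therefore changes that joint law by $o(1)$. Hence, with probability $1-o(1)$,
$$\pi e_j\in\pm(\mathcal S'-\pi y^\circ).$$
This set has at most $e^{-L/5}D$ points. It is determined by data of entropy $O(h\lambda)$ that are symmetric in the columns outside $J_1\cup J_2\cup J'$. Proposition 2 bounds the probability by $O(n^{0.97}\log^3n/L)=o(1)$, a contradiction.

**Step 6: conclusion.** By (9), Step 4 and Lemma 8(b), there is a set $\mathcal G\subset\mathcal A$ of 1-good and 2-good matrices with $P(\mathcal G)\gtrsim\delta$ and density $\lesssim\delta$ in every $J_1$-fiber.

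The event $\pi y_1\in\mathcal S$ is a union of such fibers. By Step 5, it removes only an $o(1)$ fraction of $\mathcal G$. That event is also unchanged by resampling in $J_2$, so
$$\mathbb E[\Psi_\delta(\pi y_1);\ \pi y_1\notin\mathcal S]\gtrsim1.$$
The definition of $\mathcal S$ now gives $\mathbb E\Psi_\varepsilon(\pi y_1)\gtrsim1$. Thus, with probability $\gtrsim\varepsilon$, $H$ is a hyperplane and $\varepsilon/2\le\operatorname{dist}(y_1,H)\le\varepsilon$. On this event $0<s_{\min}(B_0)\le\varepsilon$. □

### 8.7 Proof of Proposition 4

Suppose that $0<s_{\min}\le\varepsilon$. Choose $n-1$ rows of maximal volume, with span $H$. Maximality gives $\|z(y)\|_\infty\le1$ for every other row $y$. By Cauchy–Binet, all rows are within $\varepsilon'=M^{d+1}\varepsilon$ of $H$. Choose a row $y_1\notin H$. All selections of rows in this proof cost a factor $M^{O(k+d)}\lesssim1$.

*Case 1: one of the other $d$ rows, $y_2$, is not special.* Write $z_\mu=z(\mu_1y_1+\mu_2y_2)$. By Lemma 9, choose a $\rho$-dissociated set $I_1$ of size $k/2$ for $z(y_1)$. Call a unit vector $\mu$ *poor* if $z_\mu$ has no $\rho^3$-dissociated subset of $I_1$ of size $k'$.

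For poor $\mu$, the subset sums of $z_\mu$ on $I_1$ lie within $k\rho^3$ of a set of at most $n^{k'}$ numbers. Suppose that $\mu$ and $\mu'$ are both poor. Since $n^{2k'}<2^{k/2}$, two distinct subsets have sums within $2k\rho^3$ of each other for both $z_\mu$ and $z_{\mu'}$. Eliminating $z(y_2)$ gives $|\det(\mu,\mu')|\le4k\rho^2$.

If a poor $\mu$ exists, choose by Lemma 9 a $\rho$-dissociated set $I_2$ of size $k/2$ for $z_\mu$. The last inequality shows that $I_2$ is $\rho^3$-dissociated for every poor $\mu'$. Taking a block that contains $I_1\cup I_2$ puts the selected rows in $\mathcal A_2(\varepsilon')$.

By Lemma 8, this has probability $\lesssim\varepsilon^2$. By Lemma 6, each of the remaining $d-1$ rows lies within $\varepsilon'$ of $H$ with conditional probability at most $(n\varepsilon')^{1/t}$. Case 1 therefore contributes $\lesssim\varepsilon^{2+(d-1)/t}$.

*Case 2: all the other $d$ rows are special.* By Lemmas 9 and 8, the conditions on $B_0$ have probability $\lesssim\varepsilon$. By Lemma 5, we may assume that $B_0$ is regular.

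We count its special vectors, given by $py=w^TB_0$. For each $p\le n^{2k}$, (R2) leaves at most $p^s$ residue classes of $w$ modulo $p$. Two solutions in one class differ by $px$, where
$$x\in\mathbb Z^n,\qquad |x|\le2n^{2k},\qquad |x^TB_0|\le\sqrt n.$$

By (R3), $x$ lies within $n^{0.4}$ of a fixed subspace of dimension at most $n^{0.69}$. Such vectors are covered by $n^{O(kn^{0.69})}$ balls of radius $2n^{0.4}$, each containing $n^{O(n^{0.8})}$ integer points.

There are thus at most $\exp(O(n^{0.91}\log n))$ special vectors. Since $d\le\log^2K$, all $d$ rows are special with conditional probability $\lesssim2^{-dn}$. Case 2 contributes $\lesssim\varepsilon2^{-dn}$. □

### 8.8 Proof of Proposition 1

Full rank has probability $1-o(1)$, so the conditioning contributes a factor $1+o(1)$. Put $\varepsilon_0=\exp(-K^{0.99})$. We use $s_{\min}^{-2}\le\operatorname{tr}(S^TS)^{-1}\le Ks_{\min}^{-2}$ and split the expectation at $s_{\min}=\varepsilon_0$.

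*Small singular values, $d\le\log^2K$.* Apply Proposition 3 to the first $K$ rows, with $\varepsilon=e^{3L}/q$. The other $d$ rows all repeat the first with probability $2^{-dK}$, and this increases $s_{\min}$ by a factor at most $\sqrt{d+1}$. By (5), the contribution is at least $q2^{-dK}e^{-4L}$.

For the upper bound, an invertible zero-one matrix of order $n$ has $s_{\min}\ge n^{-n}$. If it is regular, Cramer's rule and (R1) give $s_{\min}\gtrsim1/q$. By Lemma 5, values below this latter bound contribute at most $\exp(-n^{1.005})$.

Sum Proposition 4 over the remaining dyadic scales. Its first term contributes $\lesssim q2^{-dK}$. For $d\ge2$, its second term contributes $\lesssim\varepsilon_0^{1/t}$, which is $o(1)$. For $d\le1$, it contributes $\lesssim q^{1/t}$, which is absorbed by the first term.

*Small singular values, $d>\log^2K$.* Suppose that $0<s_{\min}\le\varepsilon\le\varepsilon_0$, and choose $K$ rows with maximal absolute determinant. One of them has distance in $(0,\sqrt K\varepsilon]$ from the span of the other $K-1$. By maximality, all remaining rows are at least as close to that span. Lemma 6 bounds the probability by
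$$K(K+1)^d(K^2\varepsilon)^{d/t}\le\varepsilon^3e^{-d}.$$
The contribution is $o(1/d)$, as is the second term in the proposition.

*The remaining singular values.* If $d\le\frac14\log K$, their contribution is at most $K\varepsilon_0^{-2}$ and is absorbed by the second term. Otherwise $d\to\infty$.

Let $\xi_j$ be the distance from the $j$th column to the span of the others, so that $\operatorname{tr}(S^TS)^{-1}=\sum_j\xi_j^{-2}$. Given the other columns, and provided they are independent, $\xi_1^2$ has mean $d+1$ and variance at most $2(d+1)$. Hence
$$\frac{d+1}{\xi_1^2}\,1_{\{s_{\min}>\varepsilon_0\}}\longrightarrow1\quad\text{in probability.}$$

This variable is at most $M\varepsilon_0^{-2}$. By Lemma 1(a), it exceeds $x$ with probability at most $(C/\sqrt x)^{d+1}+e^{-cM}$. It is therefore uniformly integrable, and this part of the expectation equals $(1+o(1))K/(d-1)$.

Finally, $q2^{-dK}$ and $\sqrt{K!}\,2^{-(d+1)K}$ differ by a factor $\sqrt K/2$. Adding the contributions proves the proposition. □
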